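# Nim, Chomp and other impartial games with lottery moves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two players play an impartial game in which every move is replaced, with probability $\varepsilon\in(0,1)$, by the outcome of a lottery over the legal moves. Dagaev and Schurov showed that unavoidable mistakes make Bachet's game asymptotically fair. We prove such a theorem for all impartial games that satisfy two conditions: a mistake seldom brings the end of the game much closer, and mistakes can conceal the parity of the number of moves made. Both can be checked without solving the game. For uniformly random mistakes, it follows that the equilibrium winning probability tends to $1/2$ in Chomp as both sides of the board grow, and in Cram as the area grows. Under explicit nondegeneracy assumptions, the same holds in Nim with any number of piles, in Wythoff's game, and in finite octal games that allow splitting. For the same mistakes, we determine the transition from the classical outcome to fairness as $\varepsilon\to0$ in Nim with a fixed number of piles and in $n\times n$ Chomp. In the latter, the first player wins with probability $\frac12(1+e^{-2\varepsilon n})+o(1)$.

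**Keywords:** game theory; impartial games; Nim; Chomp; lotteries; trembling hand.

## 1. Introduction and main results

In Bachet's game, the players alternately take between $1$ and $m$ objects from a pile. Dagaev and Schurov [6] replaced these moves by a compact set $K$ of lotteries. They assumed that no lottery gives any outcome a probability above some $\eta<1$, and that each outcome has probability at least $\nu>0$ under some lottery. They proved that the first player's winning probability in a subgame perfect Nash equilibrium (SPNE) then tends to $1/2$ as the pile grows.

We ask whether this is a general law of impartial games. There are two obstacles. In Nim [3], Wythoff's game [15] and Chomp [8], one move can remove most of the position, and some arbitrarily large positions do remain unfair. For Chomp, Cram [1] and many octal games [9], optimal play is unknown even without mistakes.

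Earlier work avoids these obstacles in different ways. Capitelli and Privitelli [4] set up a general model of move errors and proved convergence to $1/2$ for one-pile Nim with bit-flip errors of probability in $(0,1/2)$. Purely random play was studied for Nim in [4, 7], for Chomp with two rows in [7], and for subtraction games in [5]. Games in which some of the players are random appear in [10]. Sánchez Galán and Xu [12] treated mistakes that only pass the turn, and expressed the winning probability exactly through Smith's remoteness [14]. In the present paper both players optimize and mistakes change the position.

**Impartial game with lottery moves.** Each position $x$ has a finite set $O(x)$ of options, and there is no infinite play. Each terminal position is declared a win or a loss for the player to move. We are given a number $\varepsilon\in(0,1)$ and, for each $y\in O(x)$, a nonempty compact set $\mathcal E(x,y)$ of *error lotteries* on $O(x)$. The player at $x$ chooses a target $y$ and a lottery $\mu\in\mathcal E(x,y)$. The next position is drawn from $(1-\varepsilon)\delta_y+\varepsilon\mu$. We write $p(x)$ for the probability that the player to move wins in an SPNE. Errors are *uniform* if the only error lottery is a uniformly random legal move.

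A *size function* is a function $w\ge1$ on positions that equals $1$ at terminal positions. Put
$$\rho(x,y)=\max\left\{\frac{w(x)}{w(z)}:\ z\in\{x,y\}\cup\bigl(O(y)\setminus O(x)\bigr)\right\}.$$
Thus $\rho(x,y)$ is large when $y$ is much smaller than $x$, or has a much smaller option *that was not already available at $x$*.

An *error rule* selects one of the available error lotteries at each nonterminal position. Given an error rule, a *scenario* of length $\ell\ge1$ from $x$ is a random play $x=X_0,X_1,\dots,X_\ell$ of the following kind. Moves $1,3,5,\dots$ are made without mistakes by any method, possibly randomized and dependent on the history. Moves $2,4,6,\dots$ are drawn from the error rule.

Fix an integer $L\ge2$. A scenario is aborted if the game ends in fewer than $\ell$ moves or if $\rho(x,X_j)>L$ for some $j$. Let $\lambda(y)$ be the probability that it is not aborted and ends at $y$. The *overlap* of two scenarios is $\sum_y\min\{\lambda(y),\lambda'(y)\}$.

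**Theorem 1.** *Suppose that a size function $w$ and an integer $L\ge2$ have the following properties.*

*(I) Every error lottery $\mu$ at every position $x$ satisfies $\sum_y\mu(y)\rho(x,y)\le L$.*

*(II) For every error rule and every $x$ with $w(x)>L$, there are two scenarios from $x$, one of even and one of odd length, whose lengths are at most $L$ and whose overlap is at least $1/L$.*

*Then there is $\alpha>0$, depending only on $L$ and on a positive lower bound for $\min\{\varepsilon,1-\varepsilon\}$, such that for every nonterminal $x$*
$$-\left(\frac L{w(x)}\right)^{\alpha}\le 2p(x)-1\le\max_{y\in O(x)}\left(\frac L{w(y)}\right)^{\alpha}.\tag{1}$$

So no large position is appreciably losing, and a large position with only large options is almost fair.

In the following games, a player who cannot move loses.

- In *Nim*, a move reduces one pile.
- In *Wythoff's game* there are two piles, and a move reduces one of them, or both equally.
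- In *Chomp*, a move removes a cell together with all cells weakly above and to the right of it. The lower left corner of the board cannot be chosen.
- In *Cram*, a move places a domino on two free cells.
- In a *finite octal game*, tokens lie in a line and a move removes a segment of $j\ge1$ consecutive tokens, with $j$ bounded. For each $j$, the rules say whether the move may leave zero, one or two tokens adjacent to the segment. The game *allows splitting* if two are permitted for some $j$. A *row* is a maximal run of tokens.

**Theorem 2.** *Let errors be uniform and fix $\varepsilon\in(0,1)$. The following bounds hold with $C,\alpha>0$ depending only on $\varepsilon$ and, in (e), on the rules.*

*(a) In Chomp on an $m\times n$ board, $|p-\frac12|\le C\min\{m,n\}^{-\alpha}$.*

*(b) In Nim with any number of piles, at least two of which contain more than one object, $|p-\frac12|\le Cs^{-\alpha}$. Here $s$ is the number of objects outside a largest pile.*

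*(c) In Wythoff's game with piles $a$ and $b$, $|p-\frac12|\le C(1+\min\{a,b,|a-b|\})^{-\alpha}$.*

*(d) In Cram on an $m\times n$ board, $|p-\frac12|\le Ce^{-\alpha mn}$.*

*(e) Suppose that a finite octal game allows splitting, and that some row can be played out both in an even and in an odd number of moves. Then $|p-\frac12|\le Ce^{-\alpha n}$ for a row of $n$ tokens.*

Selten's trembling hand [13] fixes the game and lets $\varepsilon\to0$. Theorem 2, like [6], fixes $\varepsilon$ and lets the game grow. Our last theorem connects the two limits.

For a Nim position $x=(x_1,\dots,x_d)$, let $|x|=\sum x_i$ and let $\sigma=x_1\oplus\dots\oplus x_d$ be the nim-sum. Put
$$R(x)=\begin{cases}|x|,&\sigma=0,\\ 1+|x|-\max_i\bigl(x_i-(x_i\oplus\sigma)\bigr),&\sigma\ne0.\end{cases}\tag{2}$$
This is the remoteness of $x$, that is, the length of error-free play when the winner hurries and the loser delays (see [2, 14]).

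**Theorem 3.** *Let errors be uniform, let $0<\varepsilon\le\frac12$, and put $\omega=\sqrt\varepsilon\log(1/\varepsilon)$.*

*(a) In Nim with $d$ piles,*
$$p(x)=\tfrac12\pm\tfrac12e^{-\varepsilon R(x)}+O(\omega),$$
*with the minus sign exactly when $\sigma=0$. The implied constant depends only on $d$.*

*(b) In Chomp on an $n\times n$ board with $n\ge2$,*
$$p=\tfrac12+\tfrac12e^{-2\varepsilon n}+O(\omega),$$
*with an absolute implied constant. Moreover, the error tends to $0$ as $n\to\infty$, uniformly in $\varepsilon\in(0,\frac12]$.*

**Remark 1.** Theorem 1 contains the theorem of [6]; see Section 2.5. Since every option can be a target, our model keeps the assumption $\nu>0$. We do not address the conjecture in [6] about removing it.

**Remark 2.** Neither condition can be dropped. Take one pile of $n$ objects and $w=2^n$. If every move takes one object, then (I) holds but $p\in\{0,1\}$. If a player may take one or two objects or resign, and errors are uniform, then (II) holds. But each move is then a resignation with probability at least $\varepsilon/3$, and (3) below rules out the limit $1/2$.

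**Remark 3.** The restrictions in Theorem 2(b) are needed. If at most one pile has more than one object, then $|p-\frac12|\ge\frac12(1-\varepsilon)^2$ (Lemma 6). If $s$ is bounded, then $R\le2s+1$, and $p$ is close to $0$ or $1$ for small $\varepsilon$. Part (e) gives a dichotomy for finite octal games with splitting: when its parity hypothesis fails, the winner does not depend on the play at all. Kayles, Dawson's chess and Treblecross satisfy the hypothesis.

## 2. Proof of Theorem 1

### 2.1. Existence of SPNE

Write $D=2p-1$ and $\mu g=\sum_y\mu(y)g(y)$. Only finitely many positions can be reached from a given one, so backward induction applies. At a terminal position $D=\pm1$, and elsewhere
$$D(x)=\max_{y\in O(x)}\ \max_{\mu\in\mathcal E(x,y)}\bigl(-(1-\varepsilon)D(y)-\varepsilon\,\mu D\bigr).\tag{3}$$
The maximum is attained by compactness. Maximizing choices form an SPNE, and by induction every SPNE gives the values (3). Fix a maximizing choice at each nonterminal position $y$, and let $\mu_y$ be its error lottery. We shall apply (II) to this error rule.

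### 2.2. Notation and plan

Let
$$B(x)=\max_{y\in O(x)}(-D(y)),$$
with $B=-\infty$ at terminal positions. By (3), $D\le B$ at nonterminal positions. Put $\beta=\min\{\varepsilon,1-\varepsilon\}$ and take any $\alpha>0$ with
$$L^{2\alpha}-1\le\beta^L/L^2.\tag{4}$$
Then $\alpha\le1$ and $\varepsilon L^\alpha\le(1-\beta)(1+\beta)\le1$. Let $f=(L/w)^\alpha$. It is enough to prove
$$D(x)\ge-f(x)\tag{5}$$
for all $x$, because the upper bound in (1) then follows from $D\le B$.

The idea is as follows. Suppose that the player to move is as badly off as (5) permits. Then each of her moves leaves the opponent with nearly the largest possible advantage, and he keeps it even after a typical mistake. So the sign of $D$ alternates along any scenario. By (II), some position receives both signs, which is absurd.

Tracking nearly extreme values is the method of [6]. The use of overlapping distributions at times of different parity is familiar from the zero–two law for Markov operators [11]. The additional difficulty here is that $D$ need not be small at large positions. We therefore compare it with a bound $H$ that remembers the best available move.

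We prove (5) by induction. Fix $x$, call a position *later* if it can be reached from $x$ in one or more moves, and assume (5) at all later positions. If $w(x)\le L$, there is nothing to prove, so let $w(x)>L$. Put
$$M=f(x),\qquad H(y)=\max\{B(y),f(y),M\}.$$

**Lemma 1.** *Let $y$ be $x$ or a later position, and let $z$ be a later position. Then*
$$|D(z)|\le H(z)\le\rho(y,z)^\alpha H(y).$$
*Every error lottery $\mu$ at $y$ satisfies $\mu f\le L^\alpha f(y)$ and $\mu H\le L^\alpha H(y)$.*

*Proof.* By induction, $-D(z)\le f(z)$. If $z$ is nonterminal, then $D(z)\le B(z)$; otherwise $D(z)\le1\le f(z)$. Hence $|D(z)|\le H(z)$.

The definition of $\rho$ gives $f(z)\le\rho(y,z)^\alpha f(y)$. Let $u\in O(z)$. If $u\in O(y)$, then $-D(u)\le B(y)$. Otherwise $-D(u)\le f(u)\le\rho(y,z)^\alpha f(y)$. Since $\rho\ge1$, the bound for $H(z)$ follows. The last two bounds follow from (I) and Jensen's inequality. ∎

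### 2.3. Positions with a good move

**Lemma 2.** *If $B(x)\ge M$, then $D(x)\ge-M$.*

*Proof.* Every later position $y$ satisfies
$$D(y)\le(1-\varepsilon)H(y)+\varepsilon L^\alpha f(y).$$
For terminal $y$, the right side is at least $1$. For other $y$, use (3) and $-\mu_yD\le\mu_yf\le L^\alpha f(y)$.

Now target an option of $x$ that attains $B(x)$, with any available error lottery. Since $H(x)=B(x)$, Lemma 1 gives
$$D(x)\ge(1-\varepsilon)B(x)-\varepsilon\bigl((1-\varepsilon)L^\alpha B(x)+\varepsilon L^{2\alpha}M\bigr).$$
The right side equals $(1-\varepsilon)(1-\varepsilon L^\alpha)B(x)-(\varepsilon L^\alpha)^2M$, which is at least $-M$. ∎

### 2.4. Positions without a good move

Assume now that $B(x)<M$, so that $H(x)=M$. Call $y$ *close* if $y=x$, or if $y$ is later and $\rho(x,y)\le L$. Put $\tau=(L^{2\alpha}-1)M$. By Lemma 1, for every close $y$ and every error lottery $\mu$ at $y$,
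$$M\le H(y)\le M+\tau,\qquad\mu H\le M+\tau.\tag{6}$$
Let $S_j=H+(-1)^jD$. These functions are nonnegative at later positions, and $S_0+S_1\ge2M$. Our goal is $S_0(x)\ge0$.

**Lemma 3 (Propagation lemma).** *Let $y$ be close and nonterminal. Then*
$$S_0(y)\ge\beta S_1(z)-\tau\quad\text{for every close }z\in O(y),\tag{7}$$
$$S_1(y)\ge\beta\,\mu_yS_0-\tau.\tag{8}$$

*Proof.* Targeting $z$ and using (6), we get $D(y)\ge-(1-\varepsilon)D(z)-\varepsilon(M+\tau)$. Therefore
$$S_0(y)\ge M+D(y)\ge(1-\varepsilon)\bigl(M+\tau-D(z)\bigr)-\tau\ge(1-\varepsilon)S_1(z)-\tau.$$
The maximizing choice at $y$ gives $D(y)\le(1-\varepsilon)H(y)-\varepsilon\mu_yD$. By (6), $H(y)\ge\mu_yH-\tau$, so
$$S_1(y)\ge\varepsilon\bigl(H(y)+\mu_yD\bigr)\ge\varepsilon\,\mu_yS_0-\tau.\qquad∎$$

Take a scenario of length $\ell\le L$. Let $e_j$ be the expectation of $S_j(X_j)$, counted as zero if $X_j$ does not exist or if one of $X_1,\dots,X_j$ is not close. Applying (7) for even $j$ and (8) for odd $j$ gives
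$$e_j\ge\beta e_{j+1}-\tau.$$
Runs aborted at step $j+1$ do no harm. Indeed, $S_0,S_1\ge0$ at later positions. Also $S_0(x)\ge-\tau$ by (7), since $x$ has a close option by (I). Iterating, we obtain
$$S_0(x)\ge\beta^L\sum_y\lambda(y)S_\ell(y)-L\tau.$$
Add these inequalities for the two scenarios in (II). Their lengths have different parities, so by (4),
$$2S_0(x)\ge\beta^L\cdot\frac{2M}{L}-2L\tau\ge0.$$
This proves (5), and with it Theorem 1. ∎

**Remark 4.** Condition (II) at $x$ was used only to prove (5) at $x$. It can therefore be waived on any class of positions where a bound $D\ge-Cw^{-\gamma}$ with $\gamma>0$ is already known. It suffices to enlarge $L$ so that $L^\gamma\ge C$ and to take $\alpha\le\gamma$. Enlarging $L$ preserves both (I) and (II).

### 2.5. Bachet's game

In the setting of [6], the positions are integers, those with $n\le0$ being terminal wins. Put $w(n)=2^{\max\{n,0\}}$ and $1-\varepsilon=\frac12\min\{\nu,1/m\}$. To the move "take $i$" attach the error lotteries
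$$\mu=\bigl(\pi-(1-\varepsilon)\delta_i\bigr)/\varepsilon,\qquad\pi\in K,\quad\pi_i\ge2(1-\varepsilon).$$
The resulting set of lottery moves is exactly $K$.

Over a bounded number of moves $\rho$ is bounded, so (I) holds for large $L$. Since $\mu\ge\pi/2$, each error lottery has two outcomes $i<j$ of probability at least $(1-\eta)/(2m)$ each. In one scenario, take one object and let an error follow. In the other, do the same and then take $j-i$ objects. Both reach $n-1-j$ with probability at least $(1-\eta)/(2m)$, which gives (II).

## 3. Proof of Theorem 2

From now on errors are uniform, and $L$ is taken sufficiently large in each application.

### 3.1. Chomp and Wythoff's game

**Lemma 4 (Triangle lemma).** *Suppose that (I) holds with constant $L_0$, and that $x$ has a nonterminal option $y$ with $\rho(x,y)\le L_0$. Suppose that distinct moves at $y$ give distinct options, and that for some $\gamma>0$ the set $O(y)$ contains at least $\gamma|O(y)|$ disjoint pairs $(z,z')$ with $z'\in O(z)$. Then (II) holds at $x$ for $L\ge\max\{3,2L_0^2/\gamma\}$.*

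*Proof.* A position in $O(z)\setminus O(x)$ lies in $O(z)\setminus O(y)$ or in $O(y)\setminus O(x)$. It follows that $\rho(x,z)\le\rho(x,y)\rho(y,z)$.

By Markov's inequality, at most $\gamma|O(y)|/2$ options $z$ have $\rho(y,z)>2L_0/\gamma$. So in at least $\gamma|O(y)|/2$ pairs, both members satisfy $\rho(x,\cdot)\le L$.

The first scenario moves to $y$ and lets an error follow. The second does the same and makes one more move, going to $z'$ whenever the error led to the first member $z$ of such a pair. The overlap is at least $\gamma/2$. ∎

We treat Chomp in $d$ dimensions, since this is needed in Section 4. A position is a finite set $X\subset\mathbb Z_{\ge0}^d\setminus\{0\}$ such that $X\cup\{0\}$ is closed downwards in the coordinatewise order. The move at $r\in X$ leads to $X_r=\{z\in X:z\not\ge r\}$. Put $w(X)=\sqrt{|X|+1}$ and $c=1/(2d+2)$.

**Lemma 5.** *Chomp satisfies (I) with constant $3d$. If $|X|\ge2d$, then every antichain in $X$ omits at least $c|X|$ cells.*

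*Proof.* Let $N=|X|$. For each $i\le d$, fix a lexicographic order that compares coordinate $i$ first. Let $t_i(r)$ be the number of cells of $X$ that precede $r$ in this order. All these cells belong to $X_r$.

Consider a further move at $z\in X_r$. If $z<r$, the result is $X_z$, which is already an option of $X$. Otherwise $z_i>r_i$ for some $i$, and the $t_i(r)$ cells preceding $r$ survive. Thus
$$\rho(X,X_r)\le\sum_{i=1}^d\sqrt{\frac{N+1}{t_i(r)+1}}.\tag{9}$$
Each $t_i$ takes each of the values $0,\dots,N-1$ once. So the average of (9) is at most $2d\sqrt{(N+1)/N}\le3d$.

Let $I$ be an antichain. Each cell of $I$ other than a unit vector covers a cell of $X\setminus I$, and each cell is covered by at most $d$ cells. Hence $|I|\le d+d(N-|I|)$, which gives $N-|I|\ge(N-d)/(d+1)\ge cN$. ∎

By Lemma 5, a large position $X$ has an option $Y$ with $\rho(X,Y)\le3d$, and then $Y$ is also large. A maximal family of disjoint comparable pairs of cells of $Y$ leaves an antichain uncovered, so it has at least $c|Y|/2$ pairs. If $r'<r$, then $Y_{r'}$ is an option of $Y_r$. Lemma 4 now gives (II), with $L$ independent of $\varepsilon$. Every option of the $m\times n$ board has at least $\min\{m,n\}-1$ cells, so Theorem 1 proves part (a).

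For Wythoff's game put $N=a+b$ and $w=\sqrt{N+1}$. The options of $x=(a,b)$ lie on three lines, along which $a$, $b$ or $a-b$ is constant. The number of objects at any position on such a line is at least the absolute value of that constant.

Move to $y$ along one line, and let $t,t'$ be the constants of the other two lines through $y$. All new options lie on these two lines, so
$$\rho(x,y)\le\sqrt{\frac{N+1}{|t|+1}}+\sqrt{\frac{N+1}{|t'|+1}}.$$
As $y$ runs along the line, each of $|t|,|t'|$ takes any value in $\{0,\dots,N\}$ at most twice. The sum of $\rho(x,y)$ over all options is therefore at most $24(N+1)$. There are at least $N$ options, so (I) holds with constant $48$.

Any two options on one line are joined by a move. Hence all but at most three options of any position can be paired, and Lemma 4 gives (II). Theorem 1 proves part (c).

### 3.2. Nim with any number of piles

Call a pile *big* if it has at least two objects. With no big piles, the winner is determined by parity. We replace all such positions by two terminal positions, a win and a loss; this does not change $p$. At other positions put $N=|x|$ and $w=\sqrt{N+1}$. Piles are labelled, so distinct moves give distinct options.

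Regard a move as removing an object together with everything above it in its pile. List the objects pile by pile, each pile from bottom to top, taking the piles either from left to right or from right to left. If two objects lie in different piles, each precedes the other in one of these two orders.

The proof of (9) thus applies with two orders, except to moves that reach a terminal position or create a new terminal option. There are at most four such moves, and each has $\rho=\sqrt{N+1}\le N$. So (I) holds with constant $10$.

Two families of positions need a direct computation, which is given in the Appendix.

**Lemma 6.** *If there is exactly one big pile, then $(1-\varepsilon)^2\le D\le1-\varepsilon$. If there are exactly two big piles, both of size at most $3$, then $D=O(N^{-\varepsilon})$, with a constant depending only on $\varepsilon$.*

By Remark 4, it remains to check (II) at the other positions with $N$ large. Let pile 1 be a largest pile. Removing one or two objects from it leaves at least two big piles.

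**Case 1: at least $N/2$ objects lie in big piles.** Obtain $y$ by taking one object from pile 1. A new option of $y$ comes from a move in another pile, and that pile has at most $N/2$ objects. So the option is nonterminal and has at least $N/2-1$ objects. Hence $\rho(x,y)\le2$. Pairing moves within each pile gives at least $N/6-1$ pairs of options of $y$, and Lemma 4 applies.

**Case 2: more than $N/2$ piles have one object.** In the first scenario, take two objects from pile 1 and let an error follow. In the second, take one object from pile 1, let an error follow, and then take one more object from pile 1 if possible.

If the two errors remove the same one-object pile, the scenarios end at the same position. In that event all visited positions and their options are nonterminal and have at least $N/2-2$ objects, so $\rho(x,\cdot)\le2$ throughout. The overlap is at least $1/2$.

Thus (1) holds. If $x$ has at least two big piles, all its options are nonterminal and have at least $s$ objects. This proves part (b).

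### 3.3. Games with local moves

Call a game *$k$-local* if its moves carry names, distinct at each position, and there is a reflexive symmetric relation of *conflict* between names such that:

- each name conflicts with at most $k$ names;
- a move does not change the legality of names that do not conflict with it;
- two legal moves that do not conflict give the same result in either order.

A *fork* at $x$ is a pair of sequences of at most $k$ moves, one of even and one of odd length, that lead from $x$ to the same position. Let $t(x)$ be the least number of moves needed to reach a position with no fork.

**Proposition 1.** *In a $k$-local game with uniform errors, $|D(x)|\le Ce^{-\alpha t(x)}$, where $C,\alpha>0$ depend only on $k$ and $\varepsilon$.*

*Proof.* Put $w=2^t$. A move lowers $t$ by at most one, so $\rho(x,y)\le2^{j+1}$ when $y$ is $j$ moves from $x$. Thus (I) holds, and for large $L$ the restriction on $\rho$ does not affect scenarios of length at most $2k$.

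Let $a_1,\dots,a_i$ and $b_1,\dots,b_j$ be a fork at $x$, with $1\le j<i\le k$. Let $N$ be the number of legal moves at $x$. After $\ell$ moves there are at most $N+\ell k$ legal moves.

If $N<6k^2$, let the two scenarios try to follow the two sequences. In each, the errors agree with the sequence with probability at least $(7k^2)^{-k}$. This bounds the overlap from below.

If $N\ge6k^2$, consider sequences $r_1,\dots,r_i$ of moves that are legal at $x$ and conflict neither with each other nor with any move of the fork. There are at least $(N-3k^2)^i$ of them. For each such sequence, the two plays
$$a_1,r_1,\dots,a_i,r_i\qquad\text{and}\qquad b_1,r_1,\dots,b_j,r_j,r_{j+1},\dots,r_i$$
are legal and end at the same position. Their lengths $2i$ and $i+j$ have different parities.

In the first scenario, the first player plays the $a$'s while possible. In the second, she plays the $b$'s while possible and afterwards moves uniformly at random. Each displayed play has probability at least $(N+2k^2)^{-i}$ in its scenario. So the overlap is at least $(3/8)^k$.

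This proves (II), and Theorem 1 applies. ∎

In Cram, discard isolated free cells, which does not affect play. The names are dominoes, and two dominoes conflict if they overlap. The game is $8$-local.

Assume $m\le n$ and $n\ge8$, since the finitely many other boards can be absorbed in $C$. In any untouched block of $\min\{m,3\}\times8$ cells, at most six horizontal dominoes enclose a $1\times4$ strip. The strip can be finished by two dominoes or by one in its middle. This is a fork.

The board contains at least $mn/75$ disjoint blocks, and a domino meets at most two of them. So $t\ge mn/150$, which proves part (d).

In an octal game, discard rows in which no move is possible. The names are segments, and two segments conflict if they overlap or are adjacent. Suppose that removing $j$ tokens may split a row, and that a row of $h$ tokens can be played out with either parity.

In any untouched stretch of $h+2j+2$ tokens, two splitting moves cut out a row of $h$ tokens. Playing it out in the two ways gives a fork of length at most $h+2$. The game is $k$-local for some $k\ge h+2$, and each move meets a bounded number of disjoint stretches. Hence $t$ grows linearly with $n$. This proves part (e) and completes the proof of Theorem 2. ∎

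## 4. Proof of Theorem 3

In this section $\varepsilon\le\frac12$, and implied constants depend only on $d$. Nim with $d$ piles is $d$-dimensional Chomp played on the coordinate axes. Write $g^\pm=\max\{\pm g,0\}$, and let $A(x)$ be the average of $D$ over $O(x)$. At nonterminal positions, (3) gives
$$D=(1-\varepsilon)B-\varepsilon A,\qquad B-2\varepsilon\le D\le B.\tag{10}$$
In particular,
$$D(x)+D(y)\ge-2\varepsilon\quad\text{for }y\in O(x).\tag{11}$$

### 4.1. Positions with a long chain

The exponent in Theorem 1 deteriorates as $\varepsilon\to0$, so we need a different estimate. It uses the idea behind Gale's strategy-stealing argument [8]: a move at a cell absorbs an earlier move above it.

**Lemma 7 (Chain lemma).** *If a Chomp position $X$ contains a chain of $h$ cells, then*
$$D^-(X)\le2e^{-c\varepsilon h}+O\bigl(\varepsilon\log(1/\varepsilon)\bigr).$$

*Proof.* Let $F_h$ be the supremum of $D^-$ over such positions. Take $h>2d$ and put $F=F_{h-1}$. Choose a chain of $h$ cells in $X$ whose top cell $v$ is maximal in $X$, and let $Y=X_v=X\setminus\{v\}$.

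Let $Z$ be any position with $v\in Z\subseteq X$. A move at $z<v$ gives the same result from $Z$ and from $Z_v$. Every other move from either position preserves the $h-1$ lower cells of the chain. Therefore
$$\max\{B(Z),F\}=\max\{B(Z_v),F\}.\tag{12}$$

Suppose that $D(X)<-2\varepsilon$. Then $B(X)<0$, so $B(Y)\le F$ by (12). Applying (10) twice, we get
$$-D(X)\le(1-\varepsilon)D(Y)+\varepsilon A(X)\le(1-2\varepsilon)F+\varepsilon\bigl(A(X)-A(Y)\bigr)+2\varepsilon^2.\tag{13}$$

We compare the two averages term by term. Let $r\in Y$. If $r<v$, then $X_r=Y_r$. Otherwise $D(Y_r)\ge-F$, and (12) with $Z=X_r$ gives
$$D(X_r)\le\max\{D(Y_r)+2\varepsilon,F\}.$$
So $D(X_r)-D(Y_r)$ is always at most $2F+2\varepsilon$. It is at most $F+2\varepsilon$ unless $D(Y_r)<-\varepsilon$.

By (11), the cells $r$ with $D(Y_r)<-\varepsilon$ form an antichain. By Lemma 5, they omit at least a fraction $c$ of $Y$. The additional move $v$ changes the average for $X$ by at most $2/h$. Hence
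$$A(X)-A(Y)\le(2-c)F+2\varepsilon+2/h.$$
Substituting in (13) gives
$$F_h\le\max\bigl\{2\varepsilon,\ (1-c\varepsilon)F_{h-1}+4\varepsilon^2+2\varepsilon/h\bigr\}.$$

Thus $G_h=(F_h-4\varepsilon/c)^+$ satisfies $G_h\le(1-c\varepsilon)G_{h-1}+2\varepsilon/h$, and $G_{2d}\le1$. Iterate this inequality, summing separately over the indices below and above $1/\varepsilon$:
$$G_h\le e^{-c\varepsilon(h-2d)}+2\varepsilon\bigl(1+\log(1/\varepsilon)\bigr)+2\varepsilon/c.$$
Since $e^{2dc\varepsilon}<2$, the lemma follows for $h>2d$ and is trivial for $h\le2d$. ∎

### 4.2. Nim

Put $V(x)=\pm(1-\varepsilon)^{R(x)}$, with the minus sign when the nim-sum is zero. We first check the known remoteness recursion in the form
$$V(x)=(1-\varepsilon)\max_{y\in O(x)}(-V(y))\qquad(x\ne0).\tag{14}$$

If $\sigma\ne0$, then $R(x)-1$ is the least number of objects in an option with nim-sum zero. This gives (14), and also shows that $R(x)\le|x|$.

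If $\sigma=0$, every option $y$ has nonzero nim-sum and $R(y)\le|x|-1$. To attain equality, let $2^t$ be the highest power of two dividing all piles, and take one object from a pile not divisible by $2^{t+1}$. The nim-sum becomes $2^{t+1}-1$, and every move that restores nim-sum zero takes exactly one object. This proves (14).

Since $(1-\varepsilon)^R=e^{-\varepsilon R}+O(\varepsilon)$, part (a) amounts to $D-V=O(\omega)$. Put $T=(d/c)\,\varepsilon^{-1}\log(1/\varepsilon)$.

**Lemma 8.** *If $|x|\le T$, then $D(x)-V(x)=O(\omega)$.*

*Proof.* Put $\Delta=D-V$, so that $\Delta(0)=0$. For $x\ne0$, let $a(x)$ be the average of $V$ over $O(x)$. By (10) and (14), the number $\Delta(x)+\varepsilon a(x)$ lies between the minimum and the maximum of $-\Delta$ on $O(x)$. Use the upper and lower bounds alternately, starting according to the sign of $\Delta(x)$. This produces a play $x=x^0,x^1,\dots,x^\ell=0$ with
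$$|\Delta(x)|\le\varepsilon\Bigl|\sum_{j=0}^{\ell-1}(-1)^ja(x^j)\Bigr|\le\varepsilon+\varepsilon\sum_{j=1}^{\ell-1}\bigl|a(x^{j-1})-a(x^j)\bigr|.\tag{15}$$

Choose a power of two $q$ with $\varepsilon^{-1/2}\le q<2\varepsilon^{-1/2}$. Divide positions into cubes according to the numbers $\lfloor x_i/q\rfloor$. Within one cube, the numbers $\lfloor(x_i\oplus\sigma)/q\rfloor$ are also constant. By (2), $R$ varies by at most $(d+2)q$ on a cube. So $|V|$ varies by at most $(d+2)\varepsilon q$ there.

Let $y'\ne0$ be an option of $y$ in the same cube. Every instruction "reduce pile $i$ to $t$ objects" that is legal at $y'$ is legal at $y$, and its two results lie in a common cube. The position $y$ has fewer than $q$ other moves. Also, $V=|V|$ on all but at most $d$ options of any position. Therefore
$$|a(y)-a(y')|\le(d+2)\varepsilon q+\frac{q+4d}{|y'|}.$$

The play in (15) changes cube at most $|x|/q$ times, and each change contributes at most $2$ to the sum. The numbers $|x^j|$ are distinct. Consequently
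$$|\Delta(x)|\le\varepsilon\left(1+\frac{2|x|}q+(d+2)\varepsilon q|x|+(q+4d)(1+\log|x|)\right)=O(\omega).\qquad∎$$

If $|x|>T$, some pile has more than $T/d$ objects. Then $D^-(x)=O(\omega)$ by Lemma 7, and $V^-(x)\le e^{-\varepsilon T}\le\varepsilon$. Together with Lemma 8, this gives $D^--V^-=O(\omega)$ at every position.

For $x\ne0$, equations (10) and (14) give
$$D^+(x)=\max_{y\in O(x)}D^-(y)+O(\varepsilon),\qquad V^+(x)=\max_{y\in O(x)}V^-(y)+O(\varepsilon).$$
So $D^+-V^+=O(\omega)$ as well. This proves part (a).

### 4.3. Square Chomp

The $n\times n$ board has three kinds of options.

1. The move at $(1,1)$ leaves the Nim position $Z=(n-1,n-1)$. By part (a), $D(Z)=-e^{-2\varepsilon n}+O(\omega)$.
2. Any other move off the axes leaves a position that has $Z$ as an option. By (11), $D\ge-O(\omega)$ there.
3. A move on an axis leaves a nonempty rectangle $Y$. Let $v$ be its top corner. Every option of $Y_v$ is an option of $Y$, so $B(Y)\ge\max\{-D(Y_v),B(Y_v)\}\ge0$. By (10), $D(Y)\ge-\varepsilon$.

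Hence $B=e^{-2\varepsilon n}+O(\omega)$ for the square, and (10) gives the formula in part (b).

This formula makes the error uniformly small for $\varepsilon\le\varepsilon_0$ when $\varepsilon_0$ is small. On $[\varepsilon_0,\frac12]$, the constants of Theorem 1 for Chomp can be chosen independently of $\varepsilon$. So on this interval both $D$ and $e^{-2\varepsilon n}$ tend to zero uniformly as $n\to\infty$. Theorem 3 is proved. ∎

## Appendix

*Proof of Lemma 6.* Here implied constants may depend on $\varepsilon$. We use $D=(1-\varepsilon)B-\varepsilon A$, which holds for all $\varepsilon\in(0,1)$.

A position with exactly one big pile has two terminal options, with values $1$ and $-1$. Its other options again have exactly one big pile. So $B=1$ and, by induction, $0\le A\le1-\varepsilon$. This proves the first claim.

Write $1^n$ for $n$ piles of one object, and let $g_n=D(2,1^n)$. Then $g_n>0$ and
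$$g_n=1-\varepsilon-\frac{\varepsilon n}{n+2}\,g_{n-1}.$$
With $\theta=(1-\varepsilon)/(1+\varepsilon)$, we get $|g_n-\theta|\le\varepsilon|g_{n-1}-\theta|+2/(n+2)$. Hence $g_n=\theta+O(1/n)$.

The sequence $u_n=D(2,2,1^n)$ satisfies $u_n=\Phi_n(u_{n-1})$, where
$$\Phi_n(u)=-(1-\varepsilon)\min\{u,g_n,g_{n+1}\}-\varepsilon\,\frac{nu+2g_n+2g_{n+1}}{n+4}.$$
For $n\ge2$, the Lipschitz constant of $\Phi_n$ is at most
$$1-\frac{4\varepsilon}{n+4}\le1-\frac\varepsilon n\le\left(\frac n{n+1}\right)^\varepsilon.$$
The negative numbers $b_n=-2\varepsilon\theta/n$ satisfy $\Phi_n(b_{n-1})=b_n+O(n^{-2})$. Therefore
$$(n+1)^\varepsilon|u_n-b_n|\le n^\varepsilon|u_{n-1}-b_{n-1}|+O(n^{\varepsilon-2}).$$
The last term is summable, so $u_n=O(n^{-\varepsilon})$.

Now let $v_n=D(3,2,1^n)$. This position has $n$ options of value $v_{n-1}$, one of value $u_n$, and four of positive value. Thus
$$v_n=\varphi(v_{n-1})+O(n^{-\varepsilon}),\qquad\varphi(v)=(1-\varepsilon)\max\{-v,0\}-\varepsilon v.$$
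The map $\varphi$ is $1$-Lipschitz and $\varphi(\varphi(v))=\varepsilon v$. So $v_n=\varepsilon v_{n-2}+O(n^{-\varepsilon})$, and $v_n=O(n^{-\varepsilon})$. The same argument applies to $(3,3,1^n)$, with two options of value $v_n$ in place of the option of value $u_n$. ∎
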